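# Crowdsourcing under Pairwise Independence: Minimax Label Error and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing turns the noisy responses of many annotators into labels. Ibrahim, Fu, Kargas and Huang showed that the Dawid-Skene model can be identified from pairwise co-occurrences. Their argument needs the annotators to be conditionally independent only two at a time. The labels are then produced by the maximum *a posteriori* (MAP) predictor, which relies on mutual independence, a property that no pairwise statistic can check. We ask what label accuracy can be guaranteed under pairwise independence alone. For arbitrary confusion matrices, priors and crowd sizes, we determine the minimax error within a factor $O(K)$ in each direction, where $K$ is the number of classes. The upper bound is attained by a simple polynomial-time rule. When the parameters are bounded away from zero, a semidefinite program gives the asymptotically exact error and an optimal rule. We also show that MAP can be exponentially suboptimal: it may err with probability of order $1/\log(1/\varepsilon)$ where $\varepsilon$ is achievable.

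## 1 Introduction

**Background.** Labels for supervised learning are often collected from several unreliable annotators and then integrated. The standard tool is the Dawid-Skene model [3], which is used in two stages. One first estimates each annotator's confusion matrix, and then inserts the estimates into a MAP predictor.

Ibrahim et al. [1] showed that the first stage can be carried out with second-order statistics; see also [2]. Their identifiability theory uses the model only through the joint distribution of each *pair* of annotators. It therefore holds unchanged if the annotators are merely pairwise independent given the true label.

The second stage is different. A pairwise independent crowd can contain a small fraction of items on which everyone errs together, offset by slight negative correlation on the other items. Pairwise co-occurrences cannot reveal this, even if the true labels are supplied. It is then natural to ask: *how well can one label using only the assumption needed for identification, and which rule should be used?*

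**Contributions.** We measure, up to a universal constant, how much of any product distribution can be hidden inside a pairwise independent one. This leads to a formula for the minimax label error of every crowd, including crowds with near-perfect specialists, zero entries and unbalanced priors. We give two algorithms. The first compares two classes by consulting at most two specialists and then taking a weighted vote. It is optimal within a factor $O(K^2)$, hence within a universal constant for binary tasks. The second solves a semidefinite program and attains the sharp constant when the parameters are bounded away from zero. Finally, for uniform priors and fixed $K$, we determine the order of the worst possible gap between MAP and the optimum.

## 2 Background

**The Dawid-Skene Model.** An item has a true label $Y\in[K]=\{1,\dots,K\}$ with prior $d_k>0$. It receives responses $X_1,\dots,X_M\in[K]$, where $M,K\ge2$. Annotator $m$ has confusion matrix $A_m$, whose $k$th column $P^k_m=A_m(:,k)$ is the probability mass function (PMF) of $X_m$ given $Y=k$. The model posits that, given $Y=k$, the responses follow the product PMF $P^k=\bigotimes_m P^k_m$. The MAP predictor maximizes $d_kP^k(x)$. The methods in [1, 2] recover the parameters from the co-occurrences $R_{m,\ell}=A_m\,\mathrm{Diag}(d)\,A_\ell^\top$.

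**Prior Art.** Under mutual independence, the optimal error is well understood and is exponentially small in the total information of the crowd [4, 5]. Balasubramanian et al. [6] show that predictors assuming independence can fail in Ising models, where the pairs themselves are dependent.

The closest works concern minimax classification from marginals. Eban et al. [7] prescribe marginals of $(X_m,X_\ell,Y)$ and obtain a factor-two guarantee when the prescribed pairs form a tree. Our criterion is an instance of theirs, with randomized rules and the complete graph. For two classes, Razaviyayn et al. [8] prescribe the marginals of $(X_m,X_\ell)$ and $(X_m,Y)$. Their efficient rule is within a factor two of optimal under a separability condition, which already fails for four binary annotators with error rate $1/4$. The minimax probability machine [9] and semidefinite Chebyshev bounds [10] allow arbitrary real-valued data, so their lower bounds do not apply to categorical responses.

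Extremal probabilities of fixed events under limited independence are studied for bits in [11, 12, 13]. We borrow their linear programming duality. Our problem also requires optimizing the rule, for several classes and heterogeneous categorical marginals.

## 3 Proposed Approach

**Problem Formulation.** For a product PMF $P$ on $[K]^M$, let $[P]$ be the set of PMFs with the same two-dimensional marginals. A rule $\delta$ outputs class $k$ on responses $x$ with probability $\delta_k(x)$. Define

$$\mathrm{Err}(\delta)=\sum_k d_k\max_{P'\in[P^k]}\mathbb E_{P'}[1-\delta_k],\qquad \mathrm{Err}^\star=\min_\delta \mathrm{Err}(\delta).$$

We take the parameters as known, and treat estimated parameters in Corollary 1.

Suppose that some items are ambiguous: whether they belong to class $k$ or $k'$, their responses follow the same product PMF $\nu$. The following quantity governs how many such items pairwise independence permits.

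**Definition 1.** For product PMFs $\nu$ and $P$, let $r_m=\max_{s:\nu_m(s)>0}\nu_m(s)/P_m(s)$. The *hiding cost* of $\nu$ in $P$ is

$$\Psi(\nu\|P)=\sum_m\chi^2(\nu_m\|P_m)+\max_{m\ne\ell}r_mr_\ell\ \in[1,\infty],$$

where $\chi^2(\nu_m\|P_m)=\sum_s\nu_m(s)^2/P_m(s)-1$.

**Lemma 1.** *For every $\nu'\in[\nu]$ there is $P'\in[P]$ with $P'\ge \nu'/(24\,\Psi(\nu\|P))$ pointwise.*

The two terms of $\Psi$ reflect two obstructions. Suppose that $P'\ge t\nu$. The pairwise marginals give $t\,r_mr_\ell\le1$, and the second moment of $\sum_m(\nu_m/P_m-1)$ gives $t\sum_m\chi^2(\nu_m\|P_m)\le1$. Thus $t\le 2/\Psi$, and Lemma 1 is sharp up to its constant. Now put

$$\Phi_{kk'}=\max_{\nu\ \text{product}}\ \min\left\{\frac{d_k}{\Psi(\nu\|P^k)},\frac{d_{k'}}{\Psi(\nu\|P^{k'})}\right\},\qquad \Phi=\sum_{k<k'}\Phi_{kk'}.\tag{1}$$

We will construct a rule whose error is controlled by $\Phi$.

**A Lightweight Algorithm.** Consider two classes, with $P=P^k$ and $Q=P^{k'}$. Given $u,v\ge1$, we aim at error probabilities of order $1/u$ and $1/v$. Define

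$$\omega_m(\alpha,\beta)=\sum_s\min\{\alpha P_m(s),\beta Q_m(s)\},\qquad B_m(\alpha,\beta)=\{s:\alpha P_m(s)\le\beta Q_m(s)\}.$$

There are two subroutines. The first, $\mathtt{Ask}(m,\alpha,\beta)$, decides $Q$ exactly when $x_m\in B_m(\alpha,\beta)$.

The second, $\mathtt{Vote}(I,\alpha,\beta)$, is used when $\omega_m(\alpha,\beta)\ge1$ for all $m\in I$. For each such $m$, choose $\theta_m\in(0,2]$ so that

$$\nu_m=\min\Big\{\alpha P_m,\ \beta Q_m,\ \theta_m\Big(\frac1{uP_m}+\frac1{vQ_m}\Big)^{-1}\Big\}\tag{2}$$

sums to one. Set $p_m=\nu_m/P_m$ and $q_m=\nu_m/Q_m$, both taken to be zero where $\nu_m=0$. Set also

$$h_m=\Big(\theta_m-\frac{p_m}u-\frac{q_m}v\Big)\mathbf 1_{B_m(\alpha,\beta)},\quad J_P=\frac1u\sum_{m\in I}\chi^2(\nu_m\|P_m),\quad J_Q=\frac1v\sum_{m\in I}\chi^2(\nu_m\|Q_m).$$

The vote *fails* if $J_P+J_Q\le8$. Otherwise it decides $Q$ exactly when

$$T(x):=\sum_{m\in I}\Big[\frac{p_m(x_m)-1}{u}+h_m(x_m)-\alpha\,\mathbb E_Ph_m\Big]>\sqrt{J_P}+2.\tag{3}$$

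The caps in (2) limit each annotator's influence, in the spirit of Huber's censored test [14].

> **Algorithm 1: $\mathtt{Duel}(u,v)$.** Stop at the first decision or subroutine call. Always choose the smallest eligible index.
>
> 1. If $\omega_m(\sqrt u,\sqrt v)\ge1$ for all $m$, run $\mathtt{Vote}([M],\sqrt u,\sqrt v)$.
> 2. Pick $j$ with $\omega_j(\sqrt u,\sqrt v)<1$ and read $x_j$. Exchanging $(P,u)$ and $(Q,v)$ if necessary, assume $\sqrt v\,Q_j(x_j)<1$. Set $\bar\alpha=uP_j(x_j)$ and $\beta=vQ_j(x_j)$. If $\omega_m(\bar\alpha,\beta)<1$ for some $m\neq j$, run $\mathtt{Ask}(m,\bar\alpha,\beta)$.
> 3. Let $\alpha^*\le\bar\alpha$ be the least number with $\omega_m(\alpha^*,\beta)\ge1$ for all $m\ne j$. If $\alpha^*\le\sqrt u$, run $\mathtt{Vote}([M]\setminus\{j\},\min\{\sqrt u,\bar\alpha\},\beta)$.
> 4. Pick $j'\ne j$ with $\omega_{j'}(\alpha^*,\beta)=1$. If $x_{j'}\notin B_{j'}(\alpha^*,\beta)$, decide $P$.
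> 5. Set $\alpha=u/\alpha^*$ and $I=[M]\setminus\{j,j'\}$. If $\omega_m(\alpha,\beta)<1$ for some $m\in I$, run $\mathtt{Ask}(m,\alpha,\beta)$. Otherwise run $\mathtt{Vote}(I,\alpha,\beta)$.

There is at most one vote for each value of $x_j$, so failures can be checked before any item is seen. The duel *succeeds* if none of its votes fails.

To tune it, take $u=d_k/t$ and $v=d_{k'}/t$. Start at $t=\min\{d_k,d_{k'}\}$, halve $t$ until the duel fails, and keep the last successful duel. If the first one fails, always choose the class with the larger prior. If some annotator has disjoint supports under $P$ and $Q$, skip this procedure and use that annotator's error-free test.

The rule $\mathtt{MultiDuel}$ outputs a class that wins all its comparisons, or an arbitrary class if there is none.

**Theorem 1.** *For all confusion matrices and all positive priors,*

$$\frac{\Phi}{24(K-1)}\ \le\ \mathrm{Err}^\star\ \le\ \mathrm{Err}(\mathtt{MultiDuel})\ \le\ 100K\,\Phi .$$

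*The order of each factor of $K$ is best possible for $\Phi$. Tuning a pair with $\Phi_{kk'}>0$ takes $O(\log(K/\Phi_{kk'}))$ rounds of $\mathrm{poly}(M,K)$ operations.*

The factors depend neither on $M$ nor on how close the parameters are to zero. This matters because the identifiability conditions in [1] call for zero or nearly zero entries. The proofs of Lemma 1 and Theorem 1 are in Secs. A and B.

Lemma 1 also controls the effect of estimation error. Let hats denote objects built from estimates $\widehat A_m$ and $\widehat d>0$.

**Corollary 1.** *Let $\Lambda=24\max_k(d_k/\widehat d_k)\Psi(P^k\|\widehat P^k)$, and define $\widehat\Lambda$ with the two models exchanged. Suppose both are finite. If $\widehat{\mathrm{Err}}(\delta)\le C\,\widehat{\mathrm{Err}}{}^\star$, then $\mathrm{Err}(\delta)\le C\Lambda\widehat\Lambda\,\mathrm{Err}^\star$.*

## 4 Accuracy-enhanced Algorithm

We next seek the exact constant. Call a crowd *$a$-regular* if all entries of $d$ and of the $A_m$ are at least $a>0$.

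Let $z(x)\in\mathbb R^{MK}$ stack the one-hot encodings of the responses, and let $G_k=\mathbb E_{P^k}[zz^\top]$. The off-diagonal blocks of $\sum_kd_kG_k$ are the co-occurrences $R_{m,\ell}$. For a product PMF $\nu$, write $\bar\nu=\mathbb E_\nu z$.

We now allow an item to be ambiguous among any set $S\subseteq[K]$ with $|S|\ge2$:

$$V=\max_{t_S\ge0,\ \nu_S\ \text{product}}\ \sum_S(|S|-1)\,t_S\quad\text{subject to}\quad\sum_{S\ni k}t_S\,\bar\nu_S\bar\nu_S^\top\preceq d_kG_k\ \ \text{for all }k.\tag{4}$$

By Schur complements, this is a semidefinite program in the variables $(t_S,t_S\bar\nu_S)$. Let $\Gamma_k\succeq0$ be optimal Lagrange multipliers, and define scores $g_k(x)=z(x)^\top\Gamma_kz(x)$.

**Theorem 2.** *For an $a$-regular crowd, there is a rule with $\delta_k\ge(1-g_k)_+$ for all $k$. Every such rule satisfies*

$$\frac{V}{1+C\,V^{1/(2^K+5)}}\ \le\ \mathrm{Err}^\star\ \le\ \mathrm{Err}(\delta)\ \le\ V,$$

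*where $C$ depends only on $a$ and $K$. In particular, for fixed $a$ and $K$, $\mathrm{Err}^\star=(1-o(1))V$ along any sequence of crowds with $\mathrm{Err}^\star\to0$.*

The main content is the lower bound, which realizes the solution of (4) by exactly pairwise independent categorical responses (Sec. C).

The size of (4) is exponential in $K$. Keeping only the sets with $|S|=2$ gives a program of polynomial size and value at most $V$, whose scores satisfy $g_k+g_{k'}\ge1$. The rule $\arg\min_kg_k$ then errs only if $g_Y\ge1/2$, so its error is at most $2V$.

## 5 Comparisons and Examples

**The MAP Predictor.** A central scenario in [1] is one well-trained annotator in an ordinary crowd. In this scenario MAP can lose heavily, because it lets the crowd outvote the expert.

**Theorem 3.** *Let the prior be uniform.*

*(i) Take $K=2$ and $n\ge2$. Let one annotator err with probability $3^{-n}$, and $n$ others with probability $1/4$, in both classes. Then $\mathrm{Err}^\star\le3^{-n}$, whereas $\mathrm{Err}(\mathrm{MAP})\ge1/(72n+384)$.*

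*(ii) For every crowd with $0<\mathrm{Err}^\star<1/(2K)$,*

$$\mathrm{Err}(\mathrm{MAP})\le\frac{64K}{\log\big(1/(2K\,\mathrm{Err}^\star)\big)}.$$

**Symmetric Binary Annotators.** Let the labels be $\pm1$ with a uniform prior. Let $M\ge3$ annotators have class-independent error rates $0<\epsilon_1\le\dots\le\epsilon_M\le1/2$. Put

$$w_m=\frac{1-2\epsilon_m}{4\epsilon_m(1-\epsilon_m)}=\frac12\sinh\Big(\log\frac{1-\epsilon_m}{\epsilon_m}\Big),\qquad \lambda=\sum_m(1-2\epsilon_m)w_m .$$

**Corollary 2.** *With $\gamma=\min\{1/(1+\lambda),\ \epsilon_2\epsilon_3\}$, we have $\gamma/384\le\mathrm{Err}^\star\le3\gamma$. The upper bound is met either by $\mathrm{sign}(\sum_mw_mX_m)$ or by the majority of the three best annotators. Moreover, $V=1/(2(1+\lambda))$.*

The weighted vote uses hyperbolic sines of the usual log-odds weights. The bound $\mathrm{Err}^\star\le1/(2(1+\lambda))$ is the least-squares bound of [8], which Theorem 2 shows to be asymptotically exact for regular crowds. Regularity cannot be dropped: three annotators with a small error rate $\epsilon$ have $\mathrm{Err}^\star\asymp\epsilon^2$ but $V\asymp\epsilon$.

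**Third-order Independence.** Tensor methods such as [15] use the conditional independence of triples. For regular crowds, this stronger assumption improves the label guarantee by at most a constant factor.

**Corollary 3.** *For an $a$-regular crowd, the minimax error under three-wise conditional independence is at least $c(a,K)\,\mathrm{Err}^\star$, where $c(a,K)>0$.*

These three results are proved in Secs. D and E.

## 6 Conclusion

We have determined, up to factors depending only on $K$, the label accuracy guaranteed by the assumption behind pairwise identification. For regular crowds we have also found the sharp constant. The limit is set by ambiguous items that co-occurrences cannot detect, and MAP can be far from attaining it. It remains open whether an efficient rule can come within a factor independent of $K$ for every crowd.

---

# Supplementary Materials

## A Proofs of Lemma 1 and Corollary 1

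Call a function *quadratic* if it is a sum of functions of at most two responses. A quadratic function has the same mean under all members of $[P]$. We use the following fact repeatedly.

**(F)** Under $P$, a quadratic function is orthogonal to every product of three or more centered functions of distinct responses.

**Lemma 2** (duality; cf. [11]). *Let $\mu$ be a nonnegative measure on $\mathrm{supp}\,P$. Suppose that $\mu(g)\le\mathbb E_Pg$ for every quadratic $g$ that is nonnegative on $\mathrm{supp}\,P$. Then $\mu\le P'$ for some $P'\in[P]$.*

*Proof.* The pairwise marginals of nonnegative measures on $\mathrm{supp}\,P$ form a polyhedral cone, whose dual consists of these functions $g$. By Farkas' lemma, $P-\mu$ has the same pairwise marginals as some $\mu'\ge0$. Take $P'=\mu+\mu'$. ∎

**Proof of Lemma 1.** Assume $\Psi=\Psi(\nu\|P)<\infty$, and work on $\mathrm{supp}\,P$ with $\mathbb E=\mathbb E_P$. Let $g\ge0$ be quadratic with $\mathbb Eg=1$. Since $\mathbb E_{\nu'}g=\mathbb E_\nu g$, Lemma 2 reduces the claim to $\mathbb E_\nu g\le24\Psi$.

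Put $f_m=\nu_m/P_m-1$ and $\chi^2=\sum_m\mathbb Ef_m^2$. Order the annotators so that $r_1\ge r_2\ge\dots\ge1$. Then $|f_m|\le r_2$ for $m\ge2$. By (F),

$$\phi(\zeta):=\mathbb E\Big[g\prod_{m\ge2}(1+\zeta f_m)\Big]=1+c_1\zeta+c_2\zeta^2 .$$

We bound $c_2$ by evaluating $\phi$ at $\mathrm iy$, where $y=\max\{r_2^2,\chi^2\}^{-1/2}$. For $m\ge2$, write $|1+\mathrm iyf_m|=1+b_m$ and $\bar b_m=\mathbb Eb_m$. Then

$$0\le b_m\le y^2f_m^2/2\le1/2,\qquad \sum_{m\ge2}\bar b_m\le1/2 .$$

The centered functions $e_m=(b_m-\bar b_m)/(1+\bar b_m)$ take values in $[-\bar b_m,1/2]$. By (F), the polynomial $\psi(\zeta)=\mathbb E[g\prod_{m\ge2}(1+\zeta e_m)]$ has degree at most two. It satisfies $\psi(0)=1$, $\psi(-1)\ge0$ and $\psi(-2)\le\prod_m(1+2\bar b_m)\le e$. Hence

$$\psi(1)=3\psi(0)-3\psi(-1)+\psi(-2)\le3+e .$$

Since $1+b_m=(1+\bar b_m)(1+e_m)$, we get $|\phi(\mathrm iy)|\le\sqrt e\,(3+e)<10$. The real part of $\phi(\mathrm iy)$ is $1-c_2y^2$, so $c_2\le11\max\{r_2^2,\chi^2\}$.

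Now let $\phi_1(\zeta)=\mathbb E[g(1+f_1)\prod_{m\ge2}(1+\zeta f_m)]$. By (F), it has degree at most two and its $\zeta^2$ coefficient is also $c_2$. Moreover, $\phi_1(0)\le r_1$ and $\phi_1(-1/r_2)\ge0$. Therefore

$$\begin{aligned}\mathbb E_\nu g=\phi_1(1)&\le\phi_1(1)+r_2\,\phi_1(-1/r_2)\\&=(1+r_2)\phi_1(0)+(1+1/r_2)c_2\\&\le2r_1r_2+22\max\{r_2^2,\chi^2\}\le24\Psi.\qquad∎\end{aligned}$$

**Proof of Corollary 1.** By Lemma 1, for each $P'\in[P^k]$ there is $P''\in[\widehat P^k]$ with $d_kP'\le\Lambda\widehat d_kP''$. Thus $\mathrm{Err}(\delta)\le\Lambda\widehat{\mathrm{Err}}(\delta)$ for every rule. Exchanging the models gives $\widehat{\mathrm{Err}}{}^\star\le\widehat\Lambda\,\mathrm{Err}^\star$. ∎

## B Proof of Theorem 1

### B.1 The Lower Bound

Let $\nu^{kk'}=\nu^{k'k}$ attain the maximum in (1). Lemma 1 gives $P^{k,k'}\in[P^k]$ with $d_kP^{k,k'}\ge\Phi_{kk'}\nu^{kk'}/24$. For class $k$, use the average of these PMFs over $k'\ne k$, which also lies in $[P^k]$. Then every rule satisfies

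$$\mathrm{Err}(\delta)\ge\sum_{k<k'}\frac{\Phi_{kk'}}{24(K-1)}\,\mathbb E_{\nu^{kk'}}[2-\delta_k-\delta_{k'}]\ge\frac{\Phi}{24(K-1)}.$$

Without averaging, the same argument shows that every test between $k$ and $k'$ has worst-case prior-weighted error at least $\Phi_{kk'}/24$.

### B.2 The Subroutines

Fix $P'\in[P]$ and $Q'\in[Q]$. Define the *loss* of a test on an event $\mathcal E$ as

$$u\,P'(\mathcal E,\ \text{decide }Q)+v\,Q'(\mathcal E,\ \text{decide }P).$$

Consider a subroutine called on $\mathcal E$. Say that $\alpha$ is *anchored* if $\mathcal E\subseteq\{x_n\in B\}$ and $uP_n(B)\le\alpha$, for some set $B$ and some annotator $n$ not read by the subroutine. Define this for $\beta$ in the same way, using $v$ and $Q$.

**Lemma 3.** *(i) If $\alpha$ and $\beta$ are anchored, the loss of $\mathtt{Ask}(m,\alpha,\beta)$ is at most $\omega_m(\alpha,\beta)$.*

*(ii) Suppose that $\alpha\le\sqrt u$ is anchored or equals $\sqrt u$, and likewise for $\beta$ and $v$. Suppose that $\omega_m(\alpha,\beta)\ge1$ for all $m\in I$. Then the $\theta_m$ in (2) exist. If $\mathtt{Vote}(I,\alpha,\beta)$ does not fail, its loss is at most $4$.*

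*Proof.* Write $B_m=B_m(\alpha,\beta)$. For (i), pairwise independence bounds the loss by $\alpha P_m(B_m)+\beta Q_m(B_m^c)=\omega_m(\alpha,\beta)$.

For (ii), note that on the common support of $P_m$ and $Q_m$,

$$\min\{\alpha P_m,\beta Q_m\}\Big(\frac1{uP_m}+\frac1{vQ_m}\Big)\le\frac\alpha u+\frac\beta v\le2.$$

So the mass of (2) increases continuously from $0$ to $\omega_m(\alpha,\beta)\ge1$ as $\theta_m$ goes from $0$ to $2$. This gives $\theta_m$.

The function $\theta_m-p_m/u-q_m/v$ takes values in $[0,2]$, and is positive only where $\nu_m=\min\{\alpha P_m,\beta Q_m\}$. Its restriction to $B_m$ is $h_m$. Let $h_m'$ be its restriction to $B_m^c$. Then

$$\mathbb E_{\nu}h_m=\alpha\,\mathbb E_Ph_m,\qquad \mathbb E_{\nu}h'_m=\beta\,\mathbb E_Qh'_m .$$

Define $T'$ as in (3), using $q_m,v,h'_m,\beta,Q$. The sum $T+T'$ is constant, and $\mathbb E_\nu T=J_P$, $\mathbb E_\nu T'=J_Q$. Hence $T+T'=J:=J_P+J_Q$ everywhere. If $J>8$, then

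$$J>\sqrt{2J}+4\ge(\sqrt{J_P}+2)+(\sqrt{J_Q}+2).$$

Thus deciding $P$ implies $T'>\sqrt{J_Q}+2$. By symmetry, it suffices to prove $P'(\mathcal E,\ T>\sqrt{J_P}+2)\le2/u$.

Let $H=\sum_{m\in I}h_m$. On the event $T>\sqrt{J_P}+2$, at least one of the following holds:

$$\sum_{m\in I}(p_m-1)>u\sqrt{J_P},\qquad H>\alpha\,\mathbb E_PH+2.$$

The first sum is centered with variance $uJ_P$ under $P'$, so the first event has probability at most $1/u$. For the second event there are two cases.

- If $\alpha$ is anchored, then $\mathbb E_{P'}[\mathbf 1_{\mathcal E}H]\le(\alpha/u)\mathbb E_PH$.
- If $\alpha=\sqrt u$, the event implies $\sum_{m\ne\ell}h_mh_\ell\ge H(H-2)>u(\mathbb E_PH)^2$. The left side is nonnegative with mean at most $(\mathbb E_PH)^2$.

In both cases Markov's inequality bounds its probability on $\mathcal E$ by $1/u$. ∎

### B.3 The Upper Bound

**Lemma 4.** *If $\mathtt{Duel}(u,v)$ succeeds, its total loss is at most $5K$. If it fails, there is a product PMF $\nu$ with $\Psi(\nu\|P)\le10u$ and $\Psi(\nu\|Q)\le10v$.*

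*Proof.* The exchange in Step 2 is possible because $\omega_j(\sqrt u,\sqrt v)<1$. The index $j'$ in Step 4 exists by continuity and the minimality of $\alpha^*$.

Suppose the duel succeeds. A vote in Step 1 has loss at most $4$. Otherwise, fix the value of $x_j$. Both $\bar\alpha$ and $\beta<\sqrt v$ are anchored by $j$, so Lemma 3 applies in Steps 2 and 3. In Step 4, the set $B=B_{j'}(\alpha^*,\beta)$ satisfies

$$\alpha^*P_{j'}(B)+\beta Q_{j'}(B^c)=1.$$

The decision in Step 4 therefore has loss $\beta Q_{j'}(B^c)\le1$. In Step 5, $\alpha=u/\alpha^*<\sqrt u$ is anchored by $j'$, so Lemma 3 applies again. Each of the $K$ values of $x_j$ contributes at most $5$.

Now suppose a vote fails, and take its PMFs $\nu_m$, $m\in I$. In Steps 3 and 5, let $\nu_j$ be the point mass at $x_j$. In Step 5, also let $\nu_{j'}=\min\{\alpha^*P_{j'},\beta Q_{j'}\}$. The ratios of Definition 1 have the following upper bounds.

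| Step | Relative to $P$ | Relative to $Q$ |
|---|---|---|
| 1 | $\sqrt u$ for all | $\sqrt v$ for all |
| 3 | $u/\bar\alpha$ for $j$; $\min\{\sqrt u,\bar\alpha\}$ for the rest | $v/\beta$ for $j$; $\beta$ for the rest |
| 5 | $\alpha^*$ for $j'$; $u/\alpha^*$ for the rest | $v/\beta$ for $j$; $\beta$ for the rest |

The last row uses $r_j=u/\bar\alpha\le u/\alpha^*$. In every case, $r_mr_\ell\le u$ relative to $P$ for all $m\neq\ell$.

The annotators in $I$ contribute at most $8u$ to the $\chi^2$ sum. There are at most two others, and $\chi^2(\nu_m\|P_m)\le r_m-1$. Since $r_m+r_\ell-2\le r_mr_\ell$, together they contribute at most $u$. Thus $\Psi(\nu\|P)\le10u$. The same argument applies to $Q$. ∎

With $u=d_k/t$ and $v=d_{k'}/t$, success gives prior-weighted error at most $5Kt$, and failure gives $t\le10\Phi_{kk'}$. The last successful duel therefore has $t\le20\Phi_{kk'}$ and error at most $100K\Phi_{kk'}$. If the first duel fails, the constant test has error $t\le10\Phi_{kk'}$.

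By Sec. B.1, success is impossible once $5Kt<\Phi_{kk'}/24$, which bounds the number of rounds. Each round only requires solving piecewise linear scalar equations and evaluating sums. Also, $\Phi_{kk'}=0$ exactly when some annotator has disjoint supports, and this case was treated separately.

Finally, $\mathtt{MultiDuel}$ errs only if the true class loses a comparison. Summing over pairs gives $100K\Phi$.

### B.4 The Factors of $K$

If all classes have the same response distribution and the prior is uniform, then $\Phi=(K-1)/2$ while $\mathrm{Err}^\star<1$.

For the other direction, take $M=2$ and $d_1=d_2$. Let the other priors tend to zero, so that $\Phi-\Phi_{12}\to0$. Choose $P^1(x)=c\,2^{x_2-x_1}$ and $P^2(x)=c\,2^{x_1-x_2}$, where $c$ normalizes. Then $\min\{P^1,P^2\}=c\,2^{-|x_1-x_2|}$, so $\mathrm{Err}^\star\ge Kcd_1$.

Since $M=2$, the maximizer $\nu$ in (1) satisfies $\Phi_{12}\,\nu\le d_1\min\{P^1,P^2\}$. Let $s_1,s_2$ be medians of $\nu_1,\nu_2$, and assume $s_1\le s_2$ by symmetry. Summing over $\{x_1\le s_1,\ x_2\ge s_2\}$ gives $\Phi_{12}/4\le4cd_1$. Hence $\mathrm{Err}^\star\ge K\Phi_{12}/16$. This completes the proof of Theorem 1. ∎

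## C Proof of Theorem 2

We use a standard consequence of hypercontractivity.

**Lemma 5** ([16, Chapter 10]). *Let $P$ be a product PMF whose marginal probabilities are all at least $a$. If $g$ is a sum of functions of at most three coordinates, then $\|g\|_{L^2(P)}\le C_a\|g\|_{L^1(P)}$, where $C_a$ depends only on $a$.*

### C.1 The Upper Bound

Restrict (4) to the span of the vectors $z(x)$. There $G_k\succ0$, so $t=0$ is strictly feasible and $V>0$. The constraints imply $\sum_{S\ni k}t_S\le d_k$, so the maximum is attained and $V\le1-1/K$.

By Slater's condition, there are $\Gamma_k\succeq0$ with

$$V=\sum_kd_k\langle\Gamma_k,G_k\rangle+\sup_{t,\nu}\sum_St_S\Big[|S|-1-\sum_{k\in S}\bar\nu_S^\top\Gamma_k\bar\nu_S\Big].$$

The supremum is finite, so every bracket is nonpositive and the supremum is zero. Taking point masses gives $\sum_{k\in S}(1-g_k(x))\le1$ for all $x$ and all $|S|\ge2$. This also holds for $|S|=1$, since $g_k\ge0$.

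Hence $\sum_k(1-g_k)_+\le1$, and the stated rule exists. Since $1-\delta_k\le g_k$ and $g_k$ is quadratic, $\mathrm{Err}(\delta)\le\sum_kd_k\mathbb E_{P^k}g_k=V$.

### C.2 The Lower Bound

Take an optimal solution of (4), and put $\eta=V^{1/(2^K+5)}$. Below, $C$ denotes constants depending only on $a$ and $K$. Fix $k$, write $P=P^k$ and $\mathbb E=\mathbb E_P$, and set $\tau_S=t_S/d_k$ for the $N=2^{K-1}-1$ sets $S\ni k$. We claim that

$$\sum_{S\ni k}\tau_S\,\mathbb E_{\nu_S}g\le1+C\eta\quad\text{for every quadratic }g\ge0\text{ with }\mathbb Eg=1.\tag{5}$$

Given (5), Lemma 2 yields $P_k'\in[P^k]$ with $d_kP'_k\ge(1+C\eta)^{-1}\sum_{S\ni k}t_S\nu_S$. Since $\sum_{k\in S}(1-\delta_k)\ge|S|-1$, every rule then has error at least $V/(1+C\eta)$, as required.

To prove (5), define centered random vectors in $\mathbb R^N$ by

$$\xi_m=\Big(\sqrt{\tau_S}\,\big(\nu_{S,m}/P_m-1\big)\Big)_{S\ni k},\qquad U=\sum_m\xi_m,$$

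and let $\Sigma=\mathbb E[UU^\top]$. With $\tau=\sum_S\tau_S\le V/a$, we have $\|\xi_m\|\le\epsilon:=\sqrt\tau/a$.

For $c\in\mathbb R^N$, the function $c^\top U$ is linear in $z$, and $\sqrt{\tau_S}\,\mathbb E_{\nu_S}[c^\top U]=(\Sigma c)_S$. The constraint in (4) thus gives $\|\Sigma c\|^2\le c^\top\Sigma c$. It follows that $\Sigma\preceq I$.

By (F), the left side of (5) equals

$$\tau+\mathbb E\Big[g\sum_S\sqrt{\tau_S}\,U_S\Big]+\Theta,\qquad \Theta:=\mathbb E\Big[g\sum_{m<\ell}\xi_m^\top\xi_\ell\Big].$$

The middle term is at most $C_a\sqrt\tau$ by Lemma 5 and Cauchy-Schwarz. It remains to show that $\Theta\le1+C\eta$.

Let $Z\sim\mathcal N(0,(1-\eta)I_N)$ be independent of the responses. Put $y_m=Z^\top\xi_m$, and put $s_m=\mathbb Ey_m^2$ with $Z$ held fixed. Then $\sum_ms_m=Z^\top\Sigma Z\le\|Z\|^2$. Define two functions of the responses:

$$\rho=\mathbb E_Z\prod_m(1+\mathrm iy_m),\qquad \rho_0=\mathbb E_Z\prod_me^{\mathrm iy_m+s_m/2}=\mathbb E_Z\,e^{\mathrm iZ^\top U+Z^\top\Sigma Z/2}.$$

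By (F), $\mathbb E[g\rho]=1-(1-\eta)\Theta$. Since $(1-\eta)^{-1}I-\Sigma\succ0$, the function $\rho_0$ is the Fourier transform of a centered Gaussian function evaluated at $U$. In particular $\rho_0>0$, and so

$$(1-\eta)\Theta\le1+C_a\|\rho-\rho_0\|_{L^2(P)}.\tag{6}$$

Fix $Z$, and let $\gamma_m=e^{-s_m/2}\,\mathbb E[(1+\mathrm iy_m)e^{-\mathrm iy_m}]$. Then $|\gamma_m|\le e^{-s_m/2}\sqrt{1+s_m}\le1$. We use the elementary bounds

$$\big|(1+\mathrm iy)e^{-\mathrm iy}-1-\tfrac{y^2}2\big|\le\tfrac{|y|^3}3,\qquad 0\le1-e^{-s/2}\big(1+\tfrac s2\big)\le\min\big\{1,\tfrac{s^2}8\big\}\le\tfrac{s^{3/2}}2 .$$

They give $|1-\gamma_m|\le\mathbb E|y_m|^3\le\epsilon\|Z\|s_m$. By independence under $P$,

$$\begin{aligned}\mathbb E\Big|\prod_m(1+\mathrm iy_m)-\prod_me^{\mathrm iy_m+s_m/2}\Big|^2&=\prod_m(1+s_m)+e^{\sum_m s_m}\Big(1-2\,\mathrm{Re}\prod_m\gamma_m\Big)\\&\le2e^{\sum_m s_m}\sum_m|1-\gamma_m|\ \le\ 2\epsilon\|Z\|^3e^{\|Z\|^2}.\end{aligned}$$

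Minkowski's inequality and a rescaling of the Gaussian integral now yield

$$\|\rho-\rho_0\|_{L^2(P)}\le\sqrt{2\epsilon}\ \mathbb E_Z\big[\|Z\|^{3/2}e^{\|Z\|^2/2}\big]\le C\,V^{1/4}\eta^{-N/2-3/4}=C\eta,$$

where we used $V=\eta^{2N+7}$. Since $V\le1-1/K$, the factor $1-\eta$ is bounded below in terms of $K$. Thus (6) gives $\Theta\le1+C\eta$, which proves (5). ∎

## D Proof of Theorem 3

(i) Following the expert gives error $3^{-n}$. For either class, let $\nu$ keep the expert's distribution and make all $n$ other annotators wrong. Its hiding cost is $3n+16$. MAP is wrong on the whole support of $\nu$, because the crowd's likelihood ratio $3^n$ exceeds the expert's ratio $3^n-1$. Lemma 1 gives the claim.

(ii) Fix $P=P^k$, $Q=P^{k'}$ and $P'\in[P]$. Let $W_m=\sqrt{Q_m(X_m)/P_m(X_m)}$. Write $\mathbb E_PW_m=e^{-b_m}$ and $b=\sum_mb_m$.

If $b=\infty$, then $Q(X)=0<P(X)$ almost surely under $P'$, and this pair causes no error. Otherwise, Cauchy-Schwarz gives

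$$\mathrm{Err}^\star\ge\frac1K\sum_x\min\{P(x),Q(x)\}\ge\frac{e^{-2b}}{2K},\qquad\text{so}\qquad b\ge\frac12\log\frac1{2K\,\mathrm{Err}^\star}.\tag{7}$$

Define

$$L_m=\begin{cases}1-W_m,&b_m\le2,\\ b_m/2-\log(1+e^{b_m/2}W_m),&b_m>2.\end{cases}$$

In both cases $L_m\le-\log W_m$. In the first case, $L_m$ has mean $1-e^{-b_m}$ and variance at most $1-e^{-2b_m}$. In the second, the inequality $\log(1+w)\le\min\{w,\sqrt w\}$ shows that its mean is at least $b_m/2-e^{-b_m/2}$ and its variance is at most $1$. Thus we always have $\mathbb EL_m\ge b_m/4$ and $\mathrm{Var}\,L_m\le2b_m$.

By Chebyshev's inequality,

$$P'\big(Q(X)\ge P(X)\big)\le P'\Big(\sum_mL_m\le0\Big)\le\frac{32}{b}.$$

Sum over ordered pairs of classes with weight $1/K$, and apply (7). ∎

## E Proofs of Corollaries 2 and 3

**Corollary 2.** Given $Y$, the variable $Y\sum_mw_mX_m$ has mean $\lambda$ and variance $\lambda$. Cantelli's inequality bounds the error of the weighted vote by $1/(1+\lambda)$. The majority of the best three errs only if two of them err, which has probability at most $3\epsilon_2\epsilon_3$.

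For the lower bound, take $\nu_1=P^+_1$ and $\nu_m=P^-_m$ for $m\ge2$. Then

$$\Psi(\nu\|P^+)\le4\lambda+\frac1{\epsilon_2\epsilon_3},\qquad \Psi(\nu\|P^-)\le4\lambda+\frac1{\epsilon_1}\le8(1+\lambda).$$

Both are at most $8/\gamma$. Hence $\Phi\ge\gamma/16$, and Theorem 1 applies.

To compute $V$, note that $\mathbb E_\nu F=\mathbb E_P\big[F\,(1+\sum_m(\nu_m/P_m-1))\big]$ whenever $F$ is linear in $z$. By Cauchy-Schwarz and its equality case, the constraints in (4) read

$$t\Big(1+\sum_m\chi^2(\nu_m\|P_m^\pm)\Big)\le\tfrac12.$$

By convexity and symmetry the uniform $\nu$ is optimal, and its $\chi^2$ sum is $\lambda$. ∎

**Corollary 3.** Lemma 2 holds verbatim for three-dimensional marginals and sums of functions of three responses. Let $g\ge0$ be such a sum with $\mathbb E_Pg=1$. Define $f_m$ and $\chi^2$ as in Sec. A.

The polynomial $\phi(\zeta)=\mathbb E_P[g\prod_m(1+\zeta f_m)]$ has degree at most three. By Lemma 5, its $\zeta^2$ coefficient is at most $C_a\chi^2$. For real $|\zeta|\le a$, all factors in the product are nonnegative, so

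$$0\le\phi(\zeta)\le\phi(\zeta)+\phi(-\zeta)\le2+2C_a\chi^2.$$

Interpolation at four points of $[-a,a]$ gives $\mathbb E_\nu g=\phi(1)\le C'_a\Psi(\nu\|P)$. The argument of Sec. B.1 now bounds the three-wise minimax error below by $\Phi/(C'_a(K-1))$. Since $\mathrm{Err}^\star\le100K\Phi$, the claim follows. ∎
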